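\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\ci{\perp}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\dra{\dashrightarrow}
\def\dla{\dashleftarrow}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[Markov Properties of Gaussian Unified Chain Graphs]{Counting Routes to Prove the Markov Properties of Gaussian Unified Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Unified chain graphs have two kinds of directed edges, one for effects that spread to neighboring units and one for effects that do not. Pe\~na proved that a Gaussian distribution obeys the factorization and zero restrictions of such a graph exactly when it has the global Markov property, and that the block-recursive, pairwise and local properties are equivalent to the global one. In this paper, we give a short and self-contained proof. We expand a conditional covariance in a geometric series and group the terms by route. The contribution of a blocked route is either an empty sum or a multiple of $1-1$, so separation implies independence. As a by-product, we obtain a decomposition of every conditional covariance over the open routes.
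\end{abstract}

\maketitle

\section{Motivation}\label{sec:motivation}

A chain graph can be read in the Lauritzen-Wermuth-Frydenberg (LWF) sense \citep{Frydenberg1990,Lauritzen1996} or in the Andersson-Madigan-Perlman (AMP) sense \citep{Anderssonetal2001}. In the first reading, the effect of a parent on its child is passed on along undirected edges. In the second, it stays with the child. Since a model of contagion may need effects of both kinds, \citet{Pena2020a} introduced unified chain graphs (UCGs), in which LWF and AMP arrows coexist. His central result is that, for Gaussian distributions, the parametric model of a UCG and the model defined by its separation criterion are the same (his Theorem 3).\footnote{Result numbers for that paper refer to its arXiv version.} From it he deduces the equivalence of four Markov properties (his Corollary 8).

The hard part is to show that separation implies independence. The original proof, which is the only one we know of, adapts the moralization strategy. It prunes the graph according to the separation at hand, and enlarges the separated sets by a case analysis that splices routes together. It then rules out certain routes between the enlarged sets, changes the distribution to fit the pruned graph, and argues that the relevant marginal is unaffected. Finally, it locates zeros of a precision matrix by induction over the chain components, and applies the graphoid axioms.

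We replace these steps with one computation. The precision matrix is the identity minus a signed sum over the routes whose interior consists of colliders. A conditional covariance matrix is the inverse of a submatrix of it, and the geometric series for this inverse strings such routes together. A given route is then produced once for each admissible subset of its colliders, and the signs of these subsets add up to zero unless the route is open. This use of the geometric series is the walk-sum method of \citet{Malioutovetal2006} for undirected graphs. What we add is that, in a UCG, the cancellations in the series are precisely the separation criterion.

Sections \ref{sec:preliminaries} and \ref{sec:ucgs} fix the notation and write the model in matrix form. Section \ref{sec:global} states the main theorem and the expansion behind it, and Section \ref{sec:local} treats the other Markov properties. Section \ref{sec:discussion} compares the argument with earlier work. All the proofs are in Appendix A.

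\section{Preliminaries}\label{sec:preliminaries}

Let $G$ be a graph on a finite set $V$, whose nodes we identify with random variables. Two distinct nodes may be joined by a single edge, which is undirected ($-$), a solid arrow ($\ra$) or a dashed arrow ($\dra$). A \emph{route} is a sequence of nodes in which consecutive nodes are adjacent. Nodes and edges may repeat. A route is \emph{descending} if it contains an arrow and traverses all its arrows forwards. We assume that $G$ is a chain graph, i.e. no descending route ends where it starts. Deleting the arrows splits $G$ into connected components, called \emph{chain components}, and $Cc(G)$ is the set of them. They admit a topological order, in which all the arrows go from earlier to later components.

For $X \subseteq V$, the \emph{fathers} $Fa(X)$, \emph{mothers} $Mo(X)$ and \emph{neighbors} $Ne(X)$ are the nodes $j$ such that, respectively, $j \ra i$, $j \dra i$ and $j - i$ for some $i \in X$. The \emph{parents} are $Pa(X)=Fa(X) \cup Mo(X)$. For $K \in Cc(G)$, let $Nd(K)$ be the set of nodes that no descending route from $K$ reaches. It contains $K$ and the components before $K$ in any topological order. Every edge between $Nd(K)$ and its complement is an arrow into the complement, and every edge between $K$ and $Nd(K) \setminus K$ is an arrow into $K$.

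As in \citet{Pena2020a}, Gaussian distributions are nonsingular and, without loss of generality, centered. We write $X \ci_p Y \mid Z$ for conditional independence in $p$. We use the following textbook facts about a Gaussian $p$ \citep[Section 5.1 and Appendix C]{Lauritzen1996}. Here, $A$ and $B$ are disjoint sets and $\Theta$ is the precision matrix of $p(A \cup B)$.
\begin{itemize}
\item[(F1)] $A \mid B \sim \mathcal{N}(\beta B, \Lambda)$ with $\Lambda=(\Theta_{A,A})^{-1}$ and $\beta=-\Lambda \Theta_{A,B}$.
\item[(F2)] $X \ci_p Y \mid Z$ if and only if $\cov(i,j \mid Z)=0$ for all $i \in X$ and $j \in Y$.
\item[(F3)] For $i \neq j$, $\Theta_{i,j}=0$ if and only if $i \ci_p j \mid (A \cup B) \setminus \{i,j\}$. For $i \in A$ and $j \in B$, $\beta_{i,j}=0$ if and only if $i \ci_p j \mid B \setminus \{j\}$.
\end{itemize}
Moreover, in any distribution, $X \ci_p Y \cup W \mid Z$ implies $X \ci_p W \mid Z$ (decomposition) and $X \ci_p Y \mid Z \cup W$ (weak union), and it follows from these two together (contraction).

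\section{Unified Chain Graphs}\label{sec:ucgs}

The chain graph $G$ is a \emph{UCG} if $Fa(K) \cap Mo(K)=\emptyset$ for every $K \in Cc(G)$. Given a Gaussian $p$ and a component $K$, write $K \mid Pa(K) \sim \mathcal{N}(\beta_K Pa(K), \Lambda_K)$ and let $\Omega^K$ be the precision matrix of $p(K \cup Pa(K))$. The model of $G$ is defined by the factorization
\begin{equation}\label{eq:fact}
p(V)=\prod_{K \in Cc(G)} p(K \mid Pa(K))
\end{equation}
and, for every $K \in Cc(G)$ and $i \in K$, the zero restrictions
\begin{align}
(\beta_K)_{i,j}&=0 \quad \text{for } j \in Mo(K) \setminus Mo(i),\label{eq:zm}\\
(\Omega^K)_{i,j}&=0 \quad \text{for } j \in Fa(K) \setminus Fa(i),\label{eq:zf}\\
(\Lambda_K^{-1})_{i,j}&=0 \quad \text{for } j \in K \setminus (\{i\} \cup Ne(i)).\label{eq:zn}
\end{align}

Suppose that $p$ satisfies Equations \ref{eq:fact}-\ref{eq:zn}. Multiplying the variables by positive constants affects neither these equations nor any independence. After multiplying each $i \in K$ by the square root of $(\Lambda_K^{-1})_{i,i}$, every $\Lambda_K^{-1}$ has unit diagonal, and we call $p$ \emph{normalized}. We then collect the parameters in three $V \times V$ matrices $U$, $D$ and $S$ (for undirected, dashed and solid). They are zero outside the blocks
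\begin{gather*}
U_{K,K}=I-\Lambda_K^{-1}, \qquad D_{K,Mo(K)}=(\beta_K)_{K,Mo(K)},\\
S_{K,Fa(K)}=-(\Omega^K)_{K,Fa(K)}=\Lambda_K^{-1}(\beta_K)_{K,Fa(K)},
\end{gather*}
where the last equality is F1. The zero restrictions say that $U_{i,j}$, $D_{i,j}$ and $S_{i,j}$ vanish unless $G$ has the edge $i - j$, $i \dla j$ and $i \la j$, respectively. We call that entry the \emph{weight} of the edge.

Each parent of $K$ is a mother or a father of $K$ but not both, so the blocks $\beta_K$ make up the matrix $B=D+(I-U)^{-1}S$. Multiplying the densities in Equation \ref{eq:fact} shows that the precision matrix of $p$ is $\Theta=(I-B)^\top(I-U)(I-B)$, that is,
\begin{equation}\label{eq:theta}
\begin{split}
\Theta={}&(I-D)^\top(I-U)(I-D)\\
&-(I-D)^\top S-S^\top(I-D)+S^\top(I-U)^{-1}S.
\end{split}
\end{equation}
Let $\Theta(t)$ be this expression with $tU$, $tD$ and $tS$ in place of $U$, $D$ and $S$. Its entries are rational functions of $t$, with $\Theta(0)=I$ and $\Theta(1)=\Theta$.

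\section{Global Markov Property}\label{sec:global}

In this section, we recall the separation criterion of \citet{Pena2020a} and state the main theorem.\footnote{The criterion extends those of \citet{Studeny1998} for LWF chain graphs and \citet{Pena2016} for AMP chain graphs.} As usual with routes, different visits to the same node are treated separately, and we call them \emph{positions}. A route has two kinds of \emph{colliders}:
\begin{itemize}
\item A \emph{collider node} is the middle position of a stretch $a \dra c \dla b$, $a \dra c - b$ or $a \dra c \la b$, read in either direction.
\item A \emph{collider section} is the set of positions $c_0, \ldots, c_k$ of a stretch $a \ra c_0 - \cdots - c_k \la b$ with $k \geq 0$.
\end{itemize}
Distinct colliders of a route share no position. No collider contains an end of the route, or the tail of an arrow of the route.

A route is \emph{$Z$-open} if each of its colliders contains a visit to $Z$, and each of its visits to $Z$ lies in a collider. For disjoint $X,Y,Z \subseteq V$, we write $X \ci_G Y \mid Z$ if no $Z$-open route joins $X$ to $Y$. The \emph{global Markov property} holds if $X \ci_G Y \mid Z$ always implies $X \ci_p Y \mid Z$.

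\begin{theorem}[{\citealp[Theorem 3]{Pena2020a}}]\label{the:global}
Let $G$ be a UCG and let $p$ be Gaussian. Then, Equations \ref{eq:fact}-\ref{eq:zn} hold if and only if the global Markov property holds.
\end{theorem}

We obtain the only if part from an exact formula. For a route $\rho$, let $c(\rho)$ be its number of colliders, $\ell(\rho)$ its number of edges, and $w(\rho)$ the product of the weights of its edges, all counted with repetitions.

\begin{theorem}\label{the:routes}
Let $p$ be a normalized Gaussian distribution that satisfies Equations \ref{eq:fact}-\ref{eq:zn} for a UCG $G$. Let $i$ and $j$ be distinct nodes outside $Z \subseteq V$. Then, the sum
\[
\sum_{\rho} (-1)^{c(\rho)}\, w(\rho)\, t^{\ell(\rho)}
\]
over the $Z$-open routes $\rho$ from $i$ to $j$ is the Taylor series at $0$ of a rational function $f$ with $f(1)=\cov(i,j \mid Z)$.
\end{theorem}

The series need not converge at $t=1$, so no bound on the weights is required. If there is no open route, then $f$ is the zero function and the covariance vanishes.

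The route $i \dra c - j$ illustrates the proof. The geometric series produces it in two ways: as a single piece, with sign $-1$, and as two edges joined at $c$, with sign $+1$. Pieces can only be joined outside $Z$. Hence, the two terms cancel if $c \notin Z$, and only the first is present if $c \in Z$.

\section{Block-Recursive, Pairwise and Local Markov Properties}\label{sec:local}

In this section, we turn to the other three properties of \citet{Pena2020a}. Each statement below is required for all $K \in Cc(G)$ and $i \in K$, and $N$ stands for $Nd(K)$. The \emph{block-recursive Markov property} consists of
\begin{itemize}
\item[(B1)] $i \ci_p N \setminus (K \cup Fa(K) \cup Mo(i)) \mid Fa(K) \cup Mo(i)$,
\item[(B2)] $i \ci_p N \setminus (K \cup Fa(i) \cup Mo(K)) \mid (K \setminus \{i\}) \cup Fa(i) \cup Mo(K)$,
\item[(B3)] $i \ci_p j \mid (K \setminus \{i,j\}) \cup Pa(K)$ for $j \in K \setminus (\{i\} \cup Ne(i))$.
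\end{itemize}
The \emph{pairwise Markov property} consists of the following statements, in which the range of $j$ ensures that $i$ and $j$ are not adjacent:
\begin{itemize}
\item[(P1)] $i \ci_p j \mid N \setminus (K \cup \{j\})$ for $j \in N \setminus (K \cup Fa(K) \cup Mo(i))$,
\item[(P2)] $i \ci_p j \mid N \setminus \{i,j\}$ for $j \in N \setminus (\{i\} \cup Ne(i) \cup Fa(i) \cup Mo(K))$.
\end{itemize}
The \emph{local Markov property} consists of
\begin{itemize}
\item[(L1)] $i \ci_p N \setminus (K \cup Z_1) \mid Z_1$ with $Z_1=Fa(K) \cup Mo(i)$,
\item[(L2)] $i \ci_p N \setminus (\{i\} \cup Z_2) \mid Z_2$ with $Z_2=Pa(i) \cup Ne(i) \cup Mo(Ne(i))$.
\end{itemize}

Our proof of the if part of Theorem \ref{the:global} passes through the local and pairwise properties, so the next result takes only a few more lines.

\begin{theorem}[{\citealp[Theorem 5 and Corollary 8]{Pena2020a}}]\label{the:all}
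Let $G$ be a UCG and let $p$ be Gaussian. Then, each of the global, block-recursive, pairwise and local Markov properties is equivalent to Equations \ref{eq:fact}-\ref{eq:zn}.
\end{theorem}

\section{Discussion}\label{sec:discussion}

We have derived the separation criterion for Gaussian UCGs from a geometric series and the identity $(1-1)^r=0$. The original proof rests on four auxiliary results \citep[Lemmas 13-16]{Pena2020a}. The first three serve to pass to a pruned graph and a modified distribution, and they have no counterpart here. The fourth says that a nonzero entry of the precision matrix requires a pure collider route. We owe this notion and its link with the precision matrix to that lemma. We read the link directly off Equation \ref{eq:theta}, together with the signs, and it is the signs that make the other three lemmas unnecessary.

Expansions of covariances over a graph go back to \citet{Wright1921}. For undirected graphs, \citet{JonesandWest2005} give one over paths, and \citet{Malioutovetal2006} give one over routes. The latter is the case of Theorem \ref{the:routes} without arrows, where nothing cancels. \citet[Theorem 4]{Pena2020a} considers unconditional covariances in UCGs. A minus sign per collider appears in the factorization of partial covariances by \citet{Pena2020b}, which concerns singly-connected path diagrams. \citet{Zhao2024} develops an algebra of matrices of routes that relates separation to Gaussian independence in graphs with directed and bidirected edges. These graphs have no undirected edges, and so do not cover chain graphs. Cancelling words by signed sums over marked subwords is a classical device in enumeration, as in the cluster method of \citet{GouldenandJackson1979}. Lastly, \citet{LauritzenandSadeghi2018} prove the equivalence of pairwise and global properties for compositional graphoids on a large class of graphs, but that class leaves out AMP chain graphs and thus general UCGs.

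We have not treated the separate results of \citet{Pena2020a} on estimation, interventions and identifiability.\footnote{The identifiability result (his Theorem 12) is set in a model with randomly chosen parameters, and faithfulness alone would not be enough for it. Let $a$, $c$ and $\epsilon$ be jointly Gaussian with unit variances, $\cov(a,\epsilon)=1/2$ and $c$ independent of $(a,\epsilon)$, and let $b=c/2+\epsilon$. The law of $(a,b,c)$ is symmetric in $a$ and $c$, and its only independence is $a \ci_p c$. It is therefore faithful to both $a - b \dla c$ and $a \dra b - c$, and both generate it with unit error variances.} Nor do we claim that every open route yields a dependence for some choice of weights, because different open routes may contribute the same monomial in Theorem \ref{the:routes}. It would be interesting to know whether the expansion also gives a short proof that the separation criterion is complete.

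\section*{Appendix A: Proofs}

Call a route \emph{pure} if it has at least one edge and all its interior positions lie in colliders. Its two ends may be the same node.

\begin{proof}[Proof of Theorem \ref{the:routes}]
Let $R=V \setminus Z$ and $f(t)=((\Theta(t)_{R,R})^{-1})_{i,j}$. The matrix $\Theta(t)_{R,R}$ is defined and invertible at $t=0$ and $t=1$, so $f$ is a rational function with no pole at either point. By F1, $f(1)=\cov(i,j \mid Z)$. We compute the Taylor series of $f$, working with formal power series.

Let $T=I-\Theta(t)$. Multiplying out Equation \ref{eq:theta} gives the terms of $T$ shown on the left below. Up to its sign and power of $t$, the $(a,b)$ entry of each term is the total weight of the routes shown on its right.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l}
+\,t\,(U+D+D^\top+S+S^\top) & \text{a single edge between $a$ and $b$}\\
-\,t^2\, D^\top D & a \dra c \dla b\\
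-\,t^2\,(D^\top U+UD) & a \dra c - b, \quad a - c \dla b\\
-\,t^2\,(D^\top S+S^\top D) & a \dra c \la b, \quad a \ra c \dla b\\
+\,t^3\, D^\top U D & a \dra c - d \dla b\\
-\,t^{k+2}\, S^\top U^k S \quad (k \geq 0) & a \ra c_0 - \cdots - c_k \la b
\end{array}
\]
These routes are pure, and there are no other pure routes. Indeed, in a pure route the tail of every arrow is an end. So a pure route with a collider section is as in the last row. In any other pure route, each interior position receives a dashed arrow from an end. Then, there are at most two interior positions, and if there are two, the edge between them is undirected. This leaves the first five rows. Counting the colliders in each row, we get
\begin{equation}\label{eq:pure}
T_{a,b}=\sum_{\pi \text{ pure, from } a \text{ to } b} (-1)^{c(\pi)}\, w(\pi)\, t^{\ell(\pi)}.
\end{equation}

Since $T$ has no constant term, $(\Theta(t)_{R,R})^{-1}=\sum_{n \geq 0} (T_{R,R})^n$. By Equation \ref{eq:pure}, $f(t)$ is thus a sum with one term for each route $\rho$ from $i$ to $j$ and each way of cutting $\rho$ into pure pieces at interior positions that are not visits to $Z$. The term is $w(\rho)\,t^{\ell(\rho)}$ times a factor $-1$ for each collider of each piece.

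Fix $\rho$. However it is cut, the colliders of the pieces are exactly the colliders of $\rho$ that contain no cut. Hence, the pieces are all pure if and only if the uncut interior positions are the union of a set $\mathcal{A}$ of colliders of $\rho$. As colliders are disjoint, different sets $\mathcal{A}$ give different cuttings. The cuts avoid $Z$ if and only if $\mathcal{A}$ covers all the visits to $Z$. Therefore, $\rho$ contributes $w(\rho)\,t^{\ell(\rho)}$ times
\[
\sum_{\mathcal{A} \text{ covering the visits to } Z} (-1)^{|\mathcal{A}|}.
\]
If some visit to $Z$ lies in no collider, this sum is empty. Otherwise, $\mathcal{A}$ must include the $m$ colliders that visit $Z$, and may include any of the $r$ colliders that do not. The sum is then $(-1)^m(1-1)^r=0$ if $r>0$, and it is $(-1)^m$ if $r=0$. So the sum is $(-1)^{c(\rho)}$ when $\rho$ is $Z$-open, and zero when it is not.
\end{proof}

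The next two lemmas are needed only for the easy direction of Theorem \ref{the:global} and for Theorem \ref{the:all}. They spell out verifications that \citet{Pena2020a} largely leaves to the reader.

\begin{lemma}\label{lem:gl}
The global Markov property implies the local one.
\end{lemma}

\begin{proof}
We check that L1 and L2 correspond to separations. First, a $Z$-open route with both ends in $N$ stays in $N$ whenever $Z \subseteq N$. For an excursion from $N$ begins with a forward arrow and ends with a backward one, so it contains a forward arrow followed, after undirected edges only, by a backward arrow. The positions between these two arrows are outside $N$. They form a collider section if both arrows are solid, and otherwise include a collider node. This collider misses $Z$.

Suppose that a $Z_1$-open route joins $i$ to $N \setminus (K \cup Z_1)$. It first leaves $K$ by going from some $k \in K$ to a parent $a$ of $k$. Being a tail, $a$ is not in $Z_1=Fa(K) \cup Mo(i)$. Hence, the edge is $k \dla a$ and $k \neq i$. Then, $k$ was reached by an undirected edge, so it is a collider node outside $Z_1$. This is a contradiction.

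Suppose that a $Z_2$-open route joins $i$ to $N \setminus (\{i\} \cup Z_2)$. Its second node $k$ is in $N$, hence in $Pa(i) \cup Ne(i) \subseteq Z_2$, and so this position lies in a collider. It is thus not a tail, and the route starts with $i - k$. No collider section contains the first position, so $k$ is a collider node and the route starts with $i - k \dla a$. Now, $a$ is a tail that belongs to $Mo(Ne(i)) \subseteq Z_2$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:pz}
For Gaussian distributions, the pairwise Markov property implies Equations \ref{eq:fact}-\ref{eq:zn}.
\end{lemma}

\begin{proof}
Fix $K$, let $A=Nd(K) \setminus K$, and write $K \mid A \sim \mathcal{N}(\beta A, \Lambda)$. By P1 and F3, $\beta_{i,j}=0$ unless $j \in Fa(K) \cup Mo(i)$. Hence, $p(K \mid A)=p(K \mid Pa(K))$, so that $\Lambda_K=\Lambda$, $\beta_K=\beta_{K,Pa(K)}$, and Equation \ref{eq:zm} holds. The union of the components before $K$ in a topological order contains $Pa(K)$ and is contained in $A$, so the chain rule gives Equation \ref{eq:fact}. By F1, the rows $K$ of the precision matrix of $p(K \cup A)$ are $(\Lambda^{-1}, -\Lambda^{-1}\beta)$, and on the columns $K \cup Pa(K)$ they agree with those of $\Omega^K$. Since no father of $K$ is a mother of $K$, P2 and F3 give Equations \ref{eq:zf} and \ref{eq:zn}.
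\end{proof}

\begin{proof}[Proof of Theorem \ref{the:global}]
Assume Equations \ref{eq:fact}-\ref{eq:zn}, normalize $p$, and let $X \ci_G Y \mid Z$. For $i \in X$ and $j \in Y$, the sum in Theorem \ref{the:routes} is empty. A rational function with zero Taylor series is zero, so $\cov(i,j \mid Z)=f(1)=0$. By F2, $X \ci_p Y \mid Z$.

Conversely, the global property gives L1 and L2 by Lemma \ref{lem:gl}. Weak union turns these into P1 and P2, since the node $j$ in P2 is outside $Z_2$. Lemma \ref{lem:pz} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:all}]
The previous proof establishes the cycle
\[
\text{Equations \ref{eq:fact}-\ref{eq:zn}} \Rightarrow \text{global} \Rightarrow \text{local} \Rightarrow \text{pairwise} \Rightarrow \text{Equations \ref{eq:fact}-\ref{eq:zn}}.
\]
It remains to place the block-recursive property between the local and pairwise ones. B1 is the same as L1. The conditioning sets in B2 and B3 contain $Z_2$, so both statements follow from L2 by weak union and decomposition. Next, weak union gives P1 from B1, and it gives P2 with $j \notin K$ from B2. It also gives
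\[
i \ci_p N \setminus (K \cup Pa(K)) \mid (K \setminus \{i\}) \cup Pa(K)
\]
from B2. Contraction of this statement with B3, followed by weak union, gives P2 with $j \in K$.
\end{proof}

\end{document}
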